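# Compressibility of probability flows: a Muckenhoupt criterion and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE (PF-ODE) of a diffusion is known to generate a regular Lagrangian flow under Sobolev, growth and one-sided divergence conditions on the score. We ask how far these conditions can be relaxed.

For the linear diffusions of score-based models, started from an arbitrary law on $\mathbb R^d$, we prove that the PF-ODE has a flow from time zero with locally bounded compression if and only if the initial law has a density which is locally a Muckenhoupt $A_1$ weight. For Brownian motion on a torus, the compressibility constant $L$, taken over all times, and the $A_1$ constant $A$ of the data satisfy
$$c_d\log A\le L\le C_d\,A\,\big(\log\log (e^eA)\big)^{d/2}.$$
We construct examples attaining both bounds, up to dimensional constants, for every $d\ge2$. For $d=1$ the sharp bounds are $\log A$ and $A$.

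The obstruction persists for nonlinear drifts. On the torus, for any bounded drift with bounded divergence, an injective flow which reproduces the marginals is regular exactly when the initial density is an $A_1$ weight.

*Keywords:* probability-flow ODE; DiPerna–Lions theory; Muckenhoupt weights; heat flow.

## 1. Volume compression in probability flows

### 1.1 Diffusion models and regular Lagrangian flows

Score-based generative models [18] add noise to a data distribution $\mu$ through a diffusion
$$dX_t=f(X_t,t)\,dt+\sigma(t)\,dW_t,\qquad X_0\sim\mu .$$
If $p_t$ is the density of $X_t$, deterministic encoding and sampling use the PF-ODE
$$\dot Z_t=v(Z_t,t),\qquad v=f-\tfrac12\sigma^2\nabla\log p_t. \tag{1.1}$$
Since $v$ may be singular at $t=0$, the natural notion of solution is the *regular Lagrangian flow* of DiPerna, Lions and Ambrosio [1, 9]. Almost every point must launch a trajectory, and Lebesgue measure may be compressed by at most a factor $L$. This constant enters the stability estimates of the theory.

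Cont [5, Theorem 4.5] obtains such a flow under hypotheses which include:

- **(S2)** $\nabla\log p\in L^1_tW^{1,1}_{\rm loc}$;
- **(S3)** $[\Delta\log p]^+\in L^1_tL^\infty_x$;
- **(S4)** a linear growth bound on the score, integrable in time.

He also shows that there is no such flow for Brownian motion started from the uniform law on an interval [5, Theorem 6.4]. This leaves two questions. Which initial laws admit a regular flow, and how large must $L$ be?

### 1.2 Contributions

There are two ways to measure how much diffusion raises a density:

- the *Eulerian* ratio $p_t(x)/p_0(x)$ at a fixed point, whose supremum for the heat flow is comparable to the $A_1$ constant of $p_0$;
- the *Lagrangian* ratio $p_t(Z_t(x))/p_0(x)$ along a trajectory, whose supremum is the compressibility constant.

Trajectories move away from regions of high density, so the second ratio can be much smaller than the first. Our main lower bound says that, for Brownian motion on the torus, it can be smaller by at most one exponential.

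Theorem 3.1 gives the qualitative statement on $\mathbb R^d$: for linear drift, a locally regular flow exists exactly when $\mu$ is locally $A_1$. For these models, no weakening of the hypotheses of [5, Theorem 4.5] can therefore reach beyond this class. Theorem 5.1 gives the bounds on the torus stated in the abstract, and Section 6 shows that they are optimal. Theorem 7.1 extends the criterion to periodic bounded drifts with bounded divergence, for flows assumed to be injective and to reproduce the marginals.

A compression bound which is uniform over all of $\mathbb R^d$ also depends on the tails of $\mu$ (Example 6.3). For that property our condition is necessary but not sufficient, and we do not characterize it.

### 1.3 Relation with previous research

The closest work is [5] and its sequels [6, 7]. The uniform example of [5] and the sphere example of [7] fail because no trajectory starts outside the support of the data. In [6], a drift singular at a boundary produces unbounded compression although trajectories exist. Here this happens with no drift and no boundary.

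For linear drift, (1.1) is the heat-flow transport of Kim and Milman [13]. Pointwise bounds on $\nabla^2\log p_t$ give Lipschitz estimates for it under various assumptions on the data [4, 12, 16]. De Philippis and Shenfeld [8] bound its Jacobian determinant, in the direction opposite to ours, under a log-subharmonicity assumption. These are all sufficient conditions. We know of no earlier characterization of bounded compression.

The class $A_1$ comes from Muckenhoupt's work [17]. A precedent for relating weights to the score is the theorem of Fefferman, Kenig and Pipher [10], which characterizes $A_\infty$ among doubling weights by a Carleson condition on the logarithmic gradient of the heat extension. That result does not concern trajectories. Classical tools are credited where we use them.

### 1.4 Outline

Section 2 fixes the setting. Sections 3 and 4 prove the two directions of the criterion. Section 5 proves the quantitative bounds, and Section 6 contains the examples. Section 7 treats irregular drifts, and Section 8 discusses consequences for generative models.

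## 2. Definitions and assumptions

Balls are open, $\mathcal L$ and $|\cdot|$ denote Lebesgue measure, and $g_t$ is the centred Gaussian density with covariance $tI$. We write $p_0$ for the density of the absolutely continuous part of $\mu$. Constants $c_d,C_d$ depend only on $d$. Until Section 7 we work under one of the following assumptions.

**Assumption (L): linear models.** Here $\mu$ is a probability measure on $\mathbb R^d$ and $f(x,t)=-\beta(t)x$ with $\beta\in L^\infty(0,T)$. The function $\sigma$ is measurable and lies between two positive constants.

**Assumption (P): Brownian motion on a torus.** Here $f=0$, $\sigma=1$, and $\mu$ is a nonzero locally finite measure on $\mathbb R^d$, invariant under $n\mathbb Z^d$ for some $n>0$. We set $p_t=g_t*\mu$.

**Definition 2.1 (Flows).** A *flow* is a Borel map $(t,x)\mapsto Z_t(x)$ on $[0,T]\times\mathbb R^d$ such that, for a.e. $x$, the curve $Z_\cdot(x)$ is an absolutely continuous solution of (1.1) starting at $x$.

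The flow is *regular*, with constant $L\ge1$, if $(Z_t)_\#\mathcal L\le L\mathcal L$ for all $t$. It is *locally regular* if for every ball $B$ there is $L_B\ge1$ such that, for all $t$,
$$(Z_t)_\#\big(\mathbf 1_{\{\tau_B>t\}}\mathcal L\big)\le L_B\mathcal L,\qquad \tau_B(x):=\inf\{s:Z_s(x)\notin B\},$$
with $\inf\emptyset=\infty$.

Regular flows are those of [5, Definition 4.1]. The weaker local notion follows Ambrosio, Colombo and Figalli [2].

**Definition 2.2 (Weights).** For a ball $B$ put
$$a(B)=\frac{\mu(B)}{|B|\operatorname{ess\,inf}_Bp_0},$$
with $a(B)=\infty$ if the infimum vanishes. We call $\mu$ *locally $A_1$* if $a$ is bounded over the balls contained in any given bounded set. By differentiation of measures, this forces $\mu=p_0\mathcal L$.

Under (P), let $A(\mu)=\sup_Ba(B)$. Let $L(\mu)$ be the infimum of the constants of regular flows on $[0,\infty)$, or $\infty$ if there is none. Both quantities are unchanged when $\mu$ is dilated or multiplied by a constant.

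*Reduction to Brownian motion.* Under (L), put $\lambda_t=\exp(-\int_0^t\beta)$ and $\vartheta(t)=\int_0^t\sigma^2\lambda^{-2}$. Then $X_t/\lambda_t$ has density $g_{\vartheta(t)}*\mu$. The solutions of (1.1) are exactly the curves $\lambda_t\bar Z_{\vartheta(t)}$, where $\bar Z$ solves the PF-ODE of Brownian motion started from $\mu$. Since $\vartheta$ is bi-Lipschitz and $\lambda^{\pm1}$ are bounded, regularity and local regularity are preserved. We may thus take $f=0$ and $\sigma=1$ in both settings.

Let $\pi_{t,z}(d\xi)=g_t(z-\xi)\mu(d\xi)/p_t(z)$. Denote its mean by $\bar\xi$ and its covariance by $\Sigma$, and let $M=\int|\xi-z|^2d\pi_{t,z}$. Differentiation gives Tweedie's identities
$$v=\frac{z-\bar\xi}{2t},\qquad \nabla v=\frac{1}{2t}\Big(I-\frac\Sigma t\Big),\qquad M=\operatorname{tr}\Sigma+4t^2|v|^2. \tag{2.1}$$
Along a solution, $\frac d{dt}\log p_t(Z_t)=-\nabla\cdot v$. Hence
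$$\frac d{dt}\log\big(t^{d/2}p_t(Z_t)\big)=\frac{\operatorname{tr}\Sigma}{2t^2}. \tag{2.2}$$
Jensen's inequality, applied to $\int e^{|\xi-z|^2/4t}d\pi_{t,z}$, gives a version of Hamilton's gradient estimate [11]:
$$t|v(z,t)|^2\le\frac M{4t}\le\log\Psi_t(z),\qquad \Psi_t:=2^{d/2}\,p_{2t}/p_t. \tag{2.3}$$

In both settings $\sup_z\mu(B(z,1))<\infty$, so $p_t\le C(1+t^{-d/2})$. On compact subintervals of $(0,\infty)$ we also have $p_t(z)\ge ce^{-C|z|^2}$, so $v$ is smooth with linear growth there. It generates diffeomorphisms $\Phi_{s,t}$, for $s,t>0$, which carry $p_s\mathcal L$ to $p_t\mathcal L$.

## 3. A lower bound on compression

**Theorem 3.1 (The $A_1$ criterion).** *Assume (L) or (P), and let $0<T<\infty$. The following are equivalent:*

1. *the PF-ODE has a locally regular flow on $[0,T]$;*
2. *$\mu$ is locally $A_1$.*

*In that case exactly one solution starts from every point. Each $Z_t$ is injective and locally Hölder continuous, and $(Z_t)_\#\mu=p_t\mathcal L$. Moreover $\sqrt t\,|\nabla\log p_t|$ is bounded on $B\times(0,T]$ for every ball $B$.*

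This section proves that (1) implies (2). Fix a locally regular flow $Z$. We do not assume that it transports $\mu$.

**Lemma 3.2 (Density along trajectories).** *There is a measure $\nu\le\mu$ with $(Z_t)_\#\nu\le p_t\mathcal L$ for $t>0$, whose absolutely continuous part has a density $q\le p_0$ with the following property. For every ball $B$ and a.e. $x$,*
$$p_t(Z_t(x))\le L_B\,q(x)\qquad\text{for all }t\in(0,T]\text{ with }t<\tau_B(x). \tag{3.1}$$

*Proof.* Let $\Omega$ be a Borel set of full measure on which $Z_\cdot(x)$ solves (1.1) from $x$. Two solutions which meet at a positive time agree at all positive times, hence also at time zero. So $Z_t$ is injective on $\Omega$, and maps its Borel subsets to Borel sets.

Since $Z_t=\Phi_{s,t}\circ Z_s$ on $\Omega$, the measure
$$\nu(E)=\int_{Z_t(E\cap\Omega)}p_t$$
does not depend on $t>0$. Clearly $(Z_t)_\#\nu\le p_t\mathcal L$. For $0\le\phi\in C_c$, Fatou's lemma gives
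$$\int\phi\,d\nu\le\liminf_{t\downarrow0}\int\phi(Z_t)\,d\nu\le\lim_{t\downarrow0}\int\phi\,p_t=\int\phi\,d\mu .$$
Finally, for Borel $E\subset\Omega\cap\{\tau_B>t\}$,
$$\int_Ep_t(Z_t(x))\,dx\le L_B\int_{Z_t(E)}p_t=L_B\,\nu(E).$$
This proves (3.1) for rational $t$, and continuity in $t$ gives the rest. ∎

**Lemma 3.3 (Absence of vacuum).** *For every ball $B$, $\operatorname{ess\,inf}_Bp_0>0$.*

*Proof.* Let $B=B(0,R)$, $B'=B(0,R+1)$, $\tau=\tau_{B'}$ and $L=L_{B'}$. We must rule out that particles of low density leave $B'$ arbitrarily fast. Constants may depend on $\mu,R,L,T$.

*Step 1: an exit estimate.* If $x\in B\cap\Omega$ and $\tau(x)\le t$, the trajectory travels a distance at least one inside $B'$. Let $\omega$ be the probability measure $ds/(2\sqrt{st})$ on $(0,t)$. By (2.3),
$$\frac1{2\sqrt t}\le\int\mathbf 1_{B'}(Z_s)\sqrt{\log\Psi_s(Z_s)}\;\omega(ds).$$
Convexity of $u\mapsto e^{u^2}$ yields
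$$e^{1/(4t)}\le1+\int(\mathbf 1_{B'}\Psi_s)(Z_s)\,\omega(ds).$$
Also $\int(\mathbf 1_{B'}\Psi_s)(Z_s)\,d\nu\le2^{d/2}\int_{B'}p_{2s}\le C$. Therefore, for small $t$,
$$\nu(B\cap\{\tau\le t\})\le Ce^{-1/(4t)}. \tag{3.2}$$

*Step 2: low levels are rare.* By (3.1), $q>0$ a.e., so $\mu$ has full support. Thus $\mu(B(z,1/4))\ge c$ for $z\in B'$, and $p_t\ge ce^{-1/(32t)}$ on $B'$ for $t\le1$.

Take $t_n=1/(8n)$. For large $n$ we have $p_{t_n}>Le^{-n}$ on $B'$. By (3.1), a.e. $x\in B$ with $q(x)\le e^{-n}$ then satisfies $\tau(x)\le t_n$. Now (3.2) gives
$$e^{-n-1}\,\big|B\cap\{e^{-n-1}<q\le e^{-n}\}\big|\le Ce^{-2n}.$$
Summing, $|B\cap\{q\le u\}|\le Cu$ for all $u>0$.

*Step 3: conclusion.* Since $R$ was arbitrary, Step 2 shows that $q\ge cr^d$ on at least half of $B(z,r)$, for $z\in B'$ and $r\le1$. Hence $\mu(B(z,r))\ge cr^{2d}$, and $p_t\ge ct^{d/2}$ on $B'$ for $t\le1$.

By (2.3), $|v|\le\big(t^{-1}\log(Ct^{-d})\big)^{1/2}$ on $B'$, which is integrable at zero. There is thus $t_0>0$ with $\tau>t_0$ a.e. on $B$. By (3.1), $p_0\ge L^{-1}\inf_{B'}p_{t_0}$ a.e. on $B$. ∎

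The next lemma is the main point. A particle moving over a positive background can travel fast only if the density at its position rises.

**Lemma 3.4 (Speed forces compression).** *Suppose $\mu\ge b\mathcal L$ on $B(z,4r)$, with $b>0$. Let $t\le r^2/d$, and let $Y$ be a solution with $Y_s\in B(z,2r)$ and $p_s(Y_s)\le\Lambda b$ for $0<s\le t$. Then*
$$|Y_t-Y_0|\le C_1\sqrt{\Lambda t},$$
*where $C_1\ge\sqrt d$ depends only on $d$.*

*Proof.* By Chebyshev's inequality, $g_s$ gives mass at least $3/4$ to $B(0,2r)$. Using the symmetry of $g_s$ and (2.1),
$$p_s(Y_s)\operatorname{tr}\Sigma\ge b\int_{|u|<2r}|Y_s+u-\bar\xi|^2g_s(u)\,du\ge\tfrac34b\,|Y_s-\bar\xi|^2=3bs^2|\dot Y_s|^2 .$$
Inserting this in (2.2),
$$\frac d{ds}\big(s^{d/2}p_s(Y_s)\big)\ge\tfrac32\,b\,s^{d/2}|\dot Y_s|^2. \tag{3.3}$$
Integration over $[s/2,s]$ gives $\int_{s/2}^s|\dot Y|^2\le2^{d/2}\Lambda$, so $|Y_s-Y_{s/2}|\le2^{d/4}\sqrt{\Lambda s}$. Now sum over $s=2^{-k}t$. ∎

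Inequality (3.3) is a local form of what the Li–Yau inequality [15] gives when applied to $p-b$.

**Proposition 3.5 (Comparison of scales).** *Let $r^2\le T$ and $B(z,2r)\subset B$, and put $L=L_B$. Write $b(r)=\operatorname{ess\,inf}_{B(z,r)}p_0$ and $a(r)=a(B(z,r))$.*

- *If $b(4r)<4^{-d}b(r)$, then $a(r)\le a(4r)$.*
- *If $b(4r)\ge4^{-d}b(r)$, then $a(r)\le e^{C_dL}$.*

*Proof.* The first assertion follows from the definition of $a$.

For the second, Lemma 3.3 lets us choose $x\in B(z,r)\cap\Omega$ which satisfies (3.1) and $p_0(x)\le2b(r)$. Put $\Lambda=2\cdot4^dL$. While the trajectory from $x$ remains in $B(z,2r)$,
$$p_t(Z_t(x))\le2Lb(r)\le\Lambda\,b(4r).$$
Let $t_*=r^2/(4C_1^2\Lambda)$. By Lemma 3.4, the trajectory stays within $r/2$ of $x$ until the earlier of $t_*$ and its exit from $B(z,2r)$. It therefore does not exit by time $t_*$, and
$$2Lb(r)\ge p_{t_*}(Z_{t_*}(x))\ge(2\pi r^2)^{-d/2}e^{-9r^2/(2t_*)}\mu(B(z,r)).$$
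Since $r^2/t_*$ is a dimensional multiple of $L\ge1$, the claim follows. ∎

*Proof of Theorem 3.1, (1) ⇒ (2).* Let $z$ range over a bounded set, and take $B$ containing all the balls $B(z,2\sqrt T)$. For $r\le\sqrt T$, iterate Proposition 3.5 to get
$$a(r)\le\max\{e^{C_dL_B},\,a(4^kr)\},\qquad\text{where }\sqrt T<4^kr\le4\sqrt T .$$
By Lemma 3.3, $a$ is bounded over the balls of radius at least $\sqrt T$ in any bounded set. ∎

## 4. Construction of the flow for $A_1$ data

*Proof of Theorem 3.1, remaining assertions.* Let $\mu$ be locally $A_1$.

*Step 1: bounds on the velocity.* Fix a ball $B$ and $k\ge1$. For $z\in B$ and $0<t\le T$, let $b=\operatorname{ess\,inf}_{B(z,k\sqrt t)}p_0$. Then
$$\mu(B(z,r))\le Cr^db\qquad\text{for all }r\ge k\sqrt t.$$
For $r\le k\sqrt T$ this is the $A_1$ condition. For larger $r$ it follows from $\mu(B(z,r))\le Cr^d$ and $b\ge c$. Summing over dyadic annuli,
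$$2^{-d/2}p_t(z)\le p_{2t}(z)\le C\operatorname*{ess\,inf}_{B(z,k\sqrt t)}p_0. \tag{4.1}$$

Take $k=1$. Since $p_t(z)\ge c_db$, the function $\Psi_t$ is bounded on $B$, uniformly in $t$. Also $\pi_{t,z}\ge ct^{-d/2}\mathcal L$ on $B(z,\sqrt t)$, so $\Sigma\succeq\alpha tI$ for some $\alpha\in(0,1)$. By (2.1) and (2.3),
$$|v|\le\frac C{\sqrt t},\qquad\nabla v\preceq\frac{1-\alpha}{2t}\,I\qquad\text{on }B\times(0,T]. \tag{4.2}$$
Under (P), the same argument gives $\Psi_t\le C_dA(\mu)$ everywhere, for all $t>0$.

*Step 2: existence and uniqueness.* By (4.2) and Carathéodory's theorem, a solution starts from every point. Solutions starting in the concentric ball $\frac12B$ remain in $B$ up to some time $t_0>0$, and are continued by $\Phi_{t_0,t}$. For two of them, starting at $x$ and $x'$, and for $0<s\le t\le t_0$,
$$|Z_t-Z_t'|\le(t/s)^{(1-\alpha)/2}\big(|x-x'|+C\sqrt s\big).$$
If $x=x'$, letting $s\downarrow0$ gives uniqueness, as in Nagumo's classical criterion. For nearby $x\ne x'$, the choice $s=|x-x'|^2$ gives Hölder continuity with exponent $\alpha$. Injectivity follows as in Lemma 3.2.

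*Step 3: transport.* We have
$$\int p_t(y)\int_0^t|v(\Phi_{t,s}(y),s)|\,ds\,dy=\frac12\int_0^t\|\nabla p_s\|_{L^1}\,ds\le C\sqrt t,$$
where under (P) we integrate over the torus. So a.e. backward trajectory has finite length and a limit $S(y)$ at time zero. By uniqueness, $Z_t(S(y))=y$. Letting $s\downarrow0$ in $(\Phi_{t,s})_\#(p_t\mathcal L)=p_s\mathcal L$ gives $S_\#(p_t\mathcal L)=\mu$. Hence $(Z_t)_\#\mu=p_t\mathcal L$.

*Step 4: compression.* Trajectories from a bounded set $E$ stay in a ball up to time $T$. By (4.2), they satisfy $|Z_t(x)-x|<k\sqrt t$ for some $k$. Then (4.1) gives $p_t(Z_t(x))\le Lp_0(x)$ at all Lebesgue points $x\in E$, with $L$ independent of $t$. For $\phi\ge0$ it follows that
$$\int_E\phi(Z_t)\,dx\le L\int\frac{\phi}{p_t}(Z_t)\,d\mu=L\int\phi. \tag{4.3}$$
Thus the flow is locally regular. ∎

Under (P), when $A(\mu)<\infty$, (3.1) and (4.3) show that
$$L(\mu)=\sup_{t>0}\ \operatorname*{ess\,sup}_x\ \frac{p_t(Z_t(x))}{p_0(x)}. \tag{4.4}$$

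## 5. Sharp bounds on the compressibility constant

**Theorem 5.1.** *Assume (P). Then $L=L(\mu)$ is finite if and only if $A=A(\mu)$ is, and*
$$c_d\log A\ \le\ L\ \le\ \begin{cases}CA,&d=1,\\[2pt] C_d\,A\,\big(\log\log(e^eA)\big)^{d/2},&d\ge2.\end{cases}$$
*In every dimension, each of the two bounds is attained up to a dimensional constant along a sequence of densities with $A\to\infty$.*

Optimality is proved in Sections 6.1 and 6.2. There, and in the proof below, $c$ and $C$ depend only on $d$.

*Proof of the bounds. Step 1: the lower bound.* Suppose there is a regular flow on $[0,\infty)$ with constant $L$. Proposition 3.5 then applies at every scale. For large $r$, periodicity gives $b(4r)=b(r)$, so $a(r)\le e^{CL}$. Iteration extends this bound to all $r$, and hence $A\le e^{CL}$.

*Step 2: an action estimate.* Let $A<\infty$. Fix $t>0$ and a Lebesgue point $x$ of $p_0$, write $Z_s=Z_s(x)$, and set
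$$R^2=4dt+\max_{s\le t}|Z_s-x|^2 .$$
For $s\le t$ and $r\ge R$, the ball $B(Z_s,r)$ contains $x$, so its mass is at most $CAr^dp_0(x)$. Consequently
$$\int\Big(1+\frac{|\xi-Z_s|^2}{R^2}\Big)^{-d}\mu(d\xi)\le J:=CAR^dp_0(x).$$
Define $G$ by $p_s(Z_s)=J(2\pi s)^{-d/2}e^{-G(s)}$. The last display becomes
$$\int e^{|\xi-Z_s|^2/2s}\Big(1+\frac{|\xi-Z_s|^2}{R^2}\Big)^{-d}\pi_{s,Z_s}(d\xi)\le e^{G(s)} .$$
Jensen's inequality and $\log(1+u)\le u$ give $M\big(\frac1{2s}-\frac d{R^2}\big)\le G$. Since $2sd/R^2\le s/(2t)\le\frac12$, we obtain
$$0\le\frac M{2s}\le\Big(1+\frac st\Big)G.$$
By (2.1) and (2.2),
$$G'=2|\dot Z_s|^2-\frac M{2s^2}\ge2|\dot Z_s|^2-\Big(\frac1s+\frac1t\Big)G .$$
Thus $(se^{s/t}G)'\ge2s|\dot Z_s|^2$. As $G\ge0$,
$$\int_0^t2s|\dot Z_s|^2\,ds\le e\,t\,G(t). \tag{5.1}$$

*Step 3: the upper bound.* Let $\ell=\log(e^eA)\ge e$. Since $\Psi\le CA$, (2.3) gives
$$|Z_s-x|\le C\sqrt{\ell s}. \tag{5.2}$$
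The displacement up to time $t/\ell$ is therefore at most $C\sqrt t$. By (5.1) and Cauchy–Schwarz, the length travelled during $[t/\ell,t]$ is at most $C(tG(t)\log\ell)^{1/2}$. Hence $R^2\le Ct(1+G(t))\log\ell$, and
$$\frac{p_t(Z_t)}{p_0(x)}\le CA(\log\ell)^{d/2}(1+G(t))^{d/2}e^{-G(t)}\le CA(\log\ell)^{d/2}.$$
Now apply (4.4).

*Step 4: dimension one.* By translation, scaling and reflection, take $x=0$, $t=1$, $Ap_0(0)=1$ and $z=Z_1(0)\ge0$. Then $\mu([-r,r])\le2r$ for all $r$.

Let $F_0(y)=\int_0^yp_0$ and $F_s=g_s*F_0$. Since $\partial_sF_s=-p_sv$, the value $F_s(Z_s)$ is constant, as in [5, Lemma 6.3]. So $F_1(z)=0$. With $\mathcal N$ the standard normal distribution function, this reads
$$\int_{\xi>0}\mathcal N(z-\xi)\,d\mu=\int_{\xi<0}\mathcal N(\xi-z)\,d\mu\le Ce^{-z^2/2}.$$
For $0<\xi\le2z$, Mills' inequality gives $g_1(z-\xi)\le C(1+z)\mathcal N(z-\xi)$. For all other $\xi$ we have $|z-\xi|\ge|\xi|/2$. Therefore
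$$p_1(z)\le C(1+z)e^{-z^2/2}+\int g_1(\xi/2)\,d\mu\le C.\qquad∎$$

**Corollary 5.2 (Early stopping).** *Assume (P). If $A(\mu)<\infty$, then $\sup_{\delta>0}L(p_\delta\mathcal L)<\infty$. Otherwise $L(p_\delta\mathcal L)\to\infty$ as $\delta\downarrow0$.*

*Proof.* Averaging over translations gives $A(p_\delta\mathcal L)\le A(\mu)$. Conversely, suppose $A(p_\delta\mathcal L)\le A'$ along a sequence $\delta\downarrow0$. In the limit, $\mu(B)/|B|\le A'\mu(\overline{B'})/|B'|$ for all balls $B'\subset B$. Shrinking $B'$ to a typical point gives $A(\mu)\le A'$. Both claims now follow from Theorem 5.1. ∎

## 6. Extremal examples and counterexamples

### 6.1 The lower bound is attained: a peak over a flat background

For large $H$, and $n$ large in terms of $H$, let $p_t=1+w_t$ with
$$w_t(x)=H\theta^{-d/2}\sum_{k\in n\mathbb Z^d}e^{-|x-k|^2/2\theta},\qquad\theta=1+t .$$
The ball $B(0,2\sqrt{\log H})$ has mass at least $cH$, and the infimum of $p_0$ on it is at most $2$. So $A\ge cH(\log H)^{-d/2}$.

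Along a trajectory,
$$\frac d{dt}\log w_t(Z_t)=\frac12\Delta\log w_t+\frac{|\nabla\log w_t|^2}{2(1+w_t)}. \tag{6.1}$$
First replace the sum by its term $k=0$. The right side of (6.1) becomes
$$\frac1\theta\Big(-\frac d2+\frac{|x|^2/2\theta}{1+w_t}\Big).$$
Where $w_t\ge4\log H$ we have $|x|^2/2\theta\le\log H$, so this expression is at most $-1/(4\theta)$.

For the full sum, $\sup w_t\le CH(\theta^{-d/2}+n^{-d})$. On the set $\{w_t\ge1\}$, both $\theta$ and the distance to the lattice are therefore bounded in terms of $H$ and $d$, once $n$ is large. On this set, $\log w_t$ and the logarithm of the nearest term differ by $o(1)$ in $C^2$ as $n\to\infty$.

So, for large $n$, (6.1) is negative wherever $w_t\ge5\log H$. It follows that $w_t(Z_t(x))\le\max\{w_0(x),5\log H\}$. By (4.4),
$$L\le1+5\log H\le C\log A .$$

### 6.2 The upper bound is attained: a slowly widening channel

For $d=1$, take $p_0=1$ on half of the circle and $p_0=1/N$ on the other half. Then $A\le N$. Since $\min p_1\ge c$, we have $L\ge cN$.

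For $d\ge2$ we build a nearly empty channel, which carries a particle a long way towards a heavy obstacle. Write $\xi=(\zeta,y)\in\mathbb R\times\mathbb R^{d-1}$. For large $K$, define on $Q=[-K/2,K/2)^d$
$$p_0=\mathbf 1_{\mathcal W}+K^d\,\mathbf 1_D+\frac hN,$$
and extend periodically. Here
$$\mathcal W=\{|y|^2\ge1+\zeta/K\},\qquad D=\{|\zeta|\le1,\ 2\le|y|\le3\},$$
$$h(\xi)=\frac{K^d}{(1+|\xi|)^d},\qquad N=\exp\exp(\kappa K^2).$$
The constant $\kappa=\kappa(d)>0$ is chosen in Step 3. For large $K$ we have $N\ge K^d$ and $p_0\le3K^d$.

*Step 1: $A\le CN$.* Consider a ball of radius $r$ containing a point $\xi\in Q$. The first and third terms of $p_0$ together have average at most $2$. If $r>K$, the second term has average at most $C$.

If $r\le K$, the ball meets a bounded number of copies of $D$, and meets none unless $2r\ge|\xi|-4$. The second term then has average at most $CK^d\min(1,r^{-d})$.

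Since $h\ge c$ on $Q$, in every case the average of $p_0$ is at most $Ch(\xi)\le CNp_0(\xi)$.

*Step 2: velocity on the axis.* The density is even in each coordinate of $y$, so the axis $y=0$ is invariant. Let $|u|\le K/4$ and $s_0=2/\log N$. We claim that, for large $K$,
$$\frac{c_2}{Ks}\le v_1((u,0),s)\le\frac{C_2}{Ks}\qquad\text{for }s_0\le s\le1/K, \tag{6.2}$$
where $c_2,C_2$ depend only on $d$.

Let $\chi$ be the tail function of the $\chi^2_{d-1}$ distribution, and $\gamma_s$ the one-dimensional heat kernel. The heat extension of the indicator of $\mathcal W\cap\{|\zeta|<K/2\}$, evaluated at $(u,0)$, is
$$U_s(u)=\int_{|\zeta|<K/2}\gamma_s(u-\zeta)\,\chi\Big(\frac{1+\zeta/K}s\Big)\,d\zeta\ \ge\ c\,\chi\Big(\frac3{2s}\Big)\ \ge\ ce^{-1/s}.$$
Integration by parts gives
$$-U_s'(u)=\frac1{Ks}\int_{|\zeta|<K/2}\gamma_s(u-\zeta)\,(-\chi')\Big(\frac{1+\zeta/K}s\Big)\,d\zeta+O(e^{-3/(2s)}).$$
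The ratio $-\chi'/\chi$ is continuous and positive on $[1/2,\infty)$, and tends to $1/2$. The main term is therefore comparable to $U_s(u)/(Ks)$.

The difference between $p_0$ and the indicator above is bounded by $4K^d$ everywhere, and by $K^d/N$ on $B((u,0),2)$. For $s\ge s_0$ we have $1/N\le e^{-2/s}$. So this difference contributes $O(K^de^{-3/(2s)})$ both to $p_s(u,0)$ and to its derivative in $u$.

For $s\le1/K$, all these errors are $O(K^de^{-K/2})\,U_s(u)$, while $1/(Ks)\ge1$. This proves (6.2).

For $1/K\le s\le1$ a cruder bound suffices. We have $p_0\ge1$ on $\{|\zeta-u|\le1,\ 2\le|y|\le3\}$, so $p_s(u,0)\ge ce^{-5/s}$. By (2.3),
$$|v((u,0),s)|^2\le\frac{C\log K}s+\frac5{s^2}. \tag{6.3}$$

*Step 3: one trajectory.* Follow backwards the solution which is at the origin at time $1$. As long as it remains in $|u|\le K/4$, it moves as follows.

- From time $1$ to $1/K$, it moves by $O(\log K)$, by (6.3).
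- From $1/K$ to $s_0$, it moves to the left by between $c_2\kappa K-o(1)$ and $C_2\kappa K$. This follows from (6.2) and $\log\frac1{Ks_0}=\kappa K^2-\log(2K)$.
- From $s_0$ to $0$, it moves by $O(1)$, by (2.3) and $\Psi\le CA\le CN$.

Choose $\kappa=1/(8C_2)$. The solution then does remain in $|u|\le K/4$, and its starting point $x$ lies on the axis with $|x|\ge cK$.

Near $x$ we have $p_0=h/N\le C/N$, whereas $p_1(Z_1(x))=p_1(0)\ge cK^d$. Since $Z_1$ is continuous, (4.4) and Step 1 give
$$L\ge cNK^d\ge c\,A\,\big(\log\log(e^eA)\big)^{d/2}.$$
In both constructions $L\to\infty$, so $A\to\infty$ by the upper bound. This completes the proof of Theorem 5.1. ∎

### 6.3 Comparison with conditions on the score

**Example 6.1 (Full support is not enough).** Assume (L). The analytic density proportional to $|x|^2e^{-|x|^2/2}$ has a single zero, and so admits no locally regular flow. Neither does
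$$p_0\propto e^{-|x|^2/2}+|x|^{-d}\,\big|\log|x|\big|^{-3}\,\mathbf 1_{\{|x|<1/2\}},$$
for which $a(B(0,r))\asymp\log(1/r)$ as $r\downarrow0$.

This second density has finite entropy and a Gaussian lower bound. By (2.3) and Carathéodory's theorem, solutions start from every point, so only the compression bound fails. If the spike is replaced by $|x|^{-\gamma}\mathbf 1_{\{|x|<1/2\}}$ with $0<\gamma<d$, the density is locally $A_1$ and a locally regular flow exists.

**Example 6.2 (Neither (S2) nor (S3) is necessary).** Let $\phi$ be a weak-$*$ limit point of the classical complex Riesz products [19]
$$\operatorname{Im}\prod_{k=1}^n\big(1+ik^{-1}\cos(2\pi4^kx_1)\big).$$
Then $|\phi|\le\prod_k(1+k^{-2})^{1/2}<2$, and the Fourier coefficient of $\phi$ at frequency $4^k$ is $1/(2k)$. The periodic density $p_0=1+\phi/4$ has $A\le3$, so its flow is regular.

That Fourier coefficient gives $\int_{16^{-k-1}}^{16^{-k}}\|\partial_1^2p_t\|_{L^1}\,dt\ge c/k$. On the other hand, $|\nabla p|^2$ is integrable in space and time on the torus. Hence
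$$\int_0^T\|\partial_1^2\log p_t\|_{L^1}\,dt=\infty\qquad\text{for every }T>0.$$
So (S2) fails, and $v$ is not even in $L^1_tBV_{\rm loc}$. Since $\Delta\log p_t=\partial_1^2\log p_t$ has mean zero on the torus, (S3) fails as well.

**Example 6.3 (Localization cannot be dropped on $\mathbb R^d$).** Start planar Brownian motion from the equal mixture of centred Gaussians with covariances $\operatorname{diag}(1,2)$ and $\operatorname{diag}(2,1)$. This law is locally $A_1$.

The diagonal is invariant, and $r_t$ increases along a solution $(r_t,r_t)$ with $r_0>0$. On the diagonal,
$$\Delta\log p_t(r,r)=\frac{r^2}{2(1+t)^2(2+t)^2}-\frac1{1+t}-\frac1{2+t}.$$
Thus $\log\big(p_t(Z_t)/p_0(Z_0)\big)\ge c_tr_0^2-t$ with $c_t>0$. This ratio is continuous and unbounded in the starting point. By (3.1), there is no regular flow on any interval $[0,T]$.

## 7. The criterion under an irregular drift

Let $\sigma=1$ and $T=1$. Let $f$ be bounded, Borel and $\mathbb Z^d$-periodic, with $\nabla\cdot f\in L^\infty$, and let $p_0$ be a probability density on the torus. We use two standard facts about the marginals.

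First, Aronson's bounds [3] give
$$C^{-1}g_{t/C}*p_0\le p_t\le C\,g_{Ct}*p_0,\qquad0<t\le1. \tag{7.1}$$
Second, $p$ solves $\partial_tp=\frac12\Delta p-f\cdot\nabla p-(\nabla\cdot f)p$, whose coefficients are bounded. Interior parabolic estimates [14] give $p\in W^{2,1}_{q,\rm loc}$ for $t>0$ and all $q<\infty$, together with
$$\sqrt t\,|\nabla p_t(z)|\le C\sup\{p_s(y):t/2\le s\le t,\ |y-z|\le\sqrt t\}. \tag{7.2}$$

**Theorem 7.1.** *In this setting, let $Z$ be a flow such that every $Z_t$ is injective on a set of full measure and $(Z_t)_\#(p_0\mathcal L)=p_t\mathcal L$. Then $Z$ is regular if and only if $\sup_Ba(B)<\infty$.*

The existence of such a flow is a hypothesis here. In the proof, an energy estimate of Moser type for $1/p$ takes the place of Lemma 3.4.

*Proof.* By the last display in the proof of Lemma 3.2 and by (4.3), regularity with constant $L$ is equivalent to
$$p_t(Z_t(x))\le Lp_0(x)\qquad\text{for a.e. }x\text{ and all }t\in(0,1]. \tag{7.3}$$
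Let $m(z,r)$ be the average of $p_0$ over $B(z,r)$. We first show that (7.3) makes $p_0$ *doubling*, that is, $m(z,2r)\le Cm(z,r)$ for all $z,r$.

*Step 1: energy.* By (7.3) and regularity, $p_0\ge\min p_1/L>0$ and
$$(Z_t)_\#(p_0^{-1}\mathcal L)\le L^2p_t^{-1}\mathcal L. \tag{7.4}$$
Fix $z$ and $r\le1$. Write $B_r=B(z,r)$ and $I(r)=\int_{B_r}1/p_0$. By (7.1) and Jensen's inequality, $1/p_s(y)$ is at most $C$ times the average of $1/p_0$ over $B(y,\sqrt s)$. Hence $\int_{B_{3r}}1/p_s\le CI(4r)$ for $s\le r^2$.

Let $\eta$ be a cutoff equal to one on $B_{2r}$ and supported in $B_{3r}$, with $|\nabla\eta|\le2/r$. Since $\nabla\log p=2(f-v)$,
$$\frac d{ds}\int\frac{\eta^2}{p_s}=\int\frac{4\eta^2v\cdot(f-v)-2\eta\,v\cdot\nabla\eta}{p_s}\le-2\int\frac{\eta^2|v|^2}{p_s}+\frac C{r^2}I(4r).$$
Therefore
$$\int_0^{r^2}\!\!\int_{B_{2r}}\frac{|v|^2}{p_s}\le CI(4r). \tag{7.5}$$

*Step 2: particles of low density must leave.* Let $t=\varepsilon r^2$ with $\varepsilon\le1$. By (7.1), $p_t\ge c_\varepsilon m(z,r)$ on $B_{2r}$. By (7.3), a.e. $x\in B_r$ with $p_0(x)<c_\varepsilon m(z,r)/L$ has left $B_{2r}$ by time $t$. For such $x$, Cauchy–Schwarz gives
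$$\int_0^t(\mathbf 1_{B_{2r}}|v|^2)(Z_s(x),s)\,ds\ge1/\varepsilon .$$
Integrate this against $dx/p_0(x)$ and use (7.4) and (7.5). Adding the contribution of the remaining points of $B_r$,
$$I(r)\le\frac{L|B_r|}{c_\varepsilon m(z,r)}+C\varepsilon L^2I(4r).$$
Put $a_2(r)=m(z,r)I(r)/|B_r|$, and choose $\varepsilon$ with $16^dC\varepsilon L^2\le\frac12$. Then
$$a_2(r)\le L/c_\varepsilon+\tfrac12a_2(4r).$$
By periodicity, $a_2$ is bounded for $r\ge1$. It is therefore bounded for all $r$, uniformly in $z$. By Jensen's inequality,
$$m(z,2r)\le C|B_{2r}|/I(2r)\le C|B_r|/I(r)\le Cm(z,r).$$

*Step 3: conclusion.* The $A_1$ condition also implies doubling, so in either direction we may assume that $p_0$ is doubling. For each fixed $k$, (7.1) then gives
$$p_s(y)\asymp m(z,\sqrt t)\qquad\text{for }t/2\le s\le t,\quad|y-z|\le k\sqrt t.$$
By (7.2), $|v|\le C/\sqrt t$, so $|Z_t(x)-x|\le C\sqrt t$. Hence $p_t(Z_t(x))\asymp m(x,\sqrt t)$.

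Thus (7.3) holds for some $L$ exactly when $\sup_{r\le1}m(x,r)\le Cp_0(x)$ a.e. for some $C$. For a periodic density this is the $A_1$ condition. ∎

## 8. Implications for generative modeling

1. **A noise floor does not repair singular data.** Mixing the data with a Gaussian removes the vacuum behind the counterexamples of [5, 7]. For linear models, however, any singular component still excludes a locally regular flow from time zero.

2. **The relevant condition involves no derivatives.** For linear models, local compression is governed by the ratio of the average of the data density to its infimum over balls. A rough density can pass this test and an analytic one can fail it.

3. **Early stopping has a cost.** For Brownian motion on a torus, the flow started at time $\delta$ has compressibility constant, over all later times, at least $c_d\log A(p_\delta\mathcal L)$. This constant stays bounded as $\delta\downarrow0$ only for $A_1$ data.

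4. **Regular flows of the exact score are defined everywhere.** For linear models, an almost-everywhere flow with locally bounded compression forces existence and uniqueness from every starting point, as well as the marginal-matching property.
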